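# Sharp order conditions and an order barrier for Runge–Kutta sampling of constrained Langevin dynamics in any codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Runge–Kutta projection methods introduced by Laurent and Vilmart for sampling overdamped Langevin dynamics on a compact connected manifold. For each manifold dimension $m\ge2$ and each codimension, we give necessary and sufficient conditions for a consistent method to have order two for the invariant measure, for all constraints and potentials. Four new conditions appear in codimension two and higher. The method of Laurent and Vilmart violates one of them, and we give a method that satisfies them all with two force evaluations per step. We then prove that order two is optimal: for $m\ge3$, no consistent method of this class has order three for all constraints, whatever the number of stages and of independent noises. If the stages may reuse earlier Lagrange multipliers, every order $p$ is reached in every codimension with $1+p(p-1)/2$ force evaluations.

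## 1 Introduction

Let $\zeta:\mathbb R^{m+q}\to\mathbb R^q$ be a smooth constraint. We suppose throughout that $\mathcal M=\{\zeta=0\}$ is compact and connected, and that $g=\nabla\zeta\in\mathbb R^{(m+q)\times q}$ has rank $q$ on $\mathcal M$. Thus $\mathcal M$ is a manifold of dimension $m$ and codimension $q$. We study the constrained overdamped Langevin equation
$$dX=\Pi(X)f(X)\,dt+\sigma\,\Pi(X)\circ dW,\qquad X(0)\in\mathcal M,\tag{1.1}$$
where $\Pi$ projects orthogonally on the tangent space, $\sigma>0$, and $f=-\nabla V$ for a smooth potential $V$ on $\mathbb R^{m+q}$. We call $(\zeta,V)$ a *problem of type $(m,q)$*. In molecular dynamics each rigid bond contributes one constraint, so $q$ is usually large.

The invariant probability measure $\mu$ of (1.1) has density proportional to $e^{-2V/\sigma^2}$ with respect to the surface measure. An integrator $(X_n)$ with stepsize $h$ has *order $p$ for the invariant measure* if, for each $\phi\in C^\infty(\mathcal M)$, all small $h$ and all $X_0\in\mathcal M$,
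$$\mathrm{err}(\phi,h):=\limsup_{N\to\infty}\Big|\frac1N\sum_{n=0}^{N-1}\phi(X_n)-\int\phi\,d\mu\Big|\le C(\phi)h^p\quad\text{almost surely.}$$
The standard example of order one is the projected Euler scheme (see [14]),
$$X_{n+1}=X_n+hf(X_n)+\sigma\sqrt h\,\xi_n+g(X_n)\lambda,\qquad\zeta(X_{n+1})=0.$$

Without constraints, a criterion for high order was given in [1] and translated into Runge–Kutta conditions with exotic B-series in [12, 4]. Laurent and Vilmart [13] carried this theory over to hypersurfaces. They introduced a class of Runge–Kutta projection methods, found sufficient conditions for order two under an ergodicity assumption [13, Thm. 3.8], and built a method with three evaluations of $f$. They left the case $q\ge2$ open. Their formalism produces conditions of any order, but does not say whether these can be solved beyond order two.

The algebraic structure of that formalism was developed in [5], again for $q=1$. The scheme of [11] applies in any codimension but has low order. Intrinsic integrators are an alternative when geodesics or the flows of a frame can be computed. We mention the order one method of [3], the weak order two method of [6], and the postprocessed method of [7], which has order two with one drift evaluation. It is pointed out in [6] that the order theory of projection methods remains confined to codimension one and has not produced methods of arbitrary order.

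We prove the following results for consistent methods.

* For $m\ge2$ and any $q$, Theorem 3.1 gives necessary and sufficient conditions for order two on all problems of type $(m,q)$. No ergodicity assumption is made. For $q=1$, two of the 23 equations of [13, Thm. 3.8] disappear. For $q\ge2$, four new equations are required.
* For $m\ge3$ and any $q$, no method of the class has order three on all problems of type $(m,q)$, even with implicit stages and several noises (Theorem 3.3).
* Order two is attained in the class, in every codimension, with two evaluations of $f$ (Proposition 3.4). A larger class reaches every order (Theorem 3.5).

We do not use B-series. The order two conditions come from a comparison with an exact step of Hybrid Monte Carlo [8, 15], which preserves $\mu$. The barrier comes from a family of constraints for which the relevant part of the one-step density has a closed form.

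Section 2 gives an order criterion and the Hamiltonian reference step. Section 3 contains the main results and the new integrators. The order two conditions are computed in Section 4, and the barrier is proved in Section 5.

## 2 A criterion for the order on a manifold

Replacing $(h,V)$ by $(\sigma^2h,V/\sigma^2)$ reduces everything to $\sigma=1$. We assume this in the present section and in all proofs, and we write $\varepsilon=\sqrt h$. The generator of (1.1) is then $\mathcal L=\frac12\operatorname{div}_\mu\nabla_{\mathcal M}$, where
$$\operatorname{div}_\mu Z=\operatorname{div}_{\mathcal M}Z+2f\cdot Z$$
for a tangent vector field $Z$.

We consider integrators $X_{n+1}=\Phi(X_n,\varepsilon\xi_n,h)$, where $\Phi$ is smooth near $\mathcal M\times\{0\}\times\{0\}$, takes values in $\mathcal M$, and satisfies $\Phi(X,0,0)=X$. The $\xi_n$ are independent standard Gaussian vectors, replaced by $0$ when $|\xi_n|>h^{-1/4}$. This usual device [17] makes the step well defined for small $h$. It changes each moment by less than any power of $h$, so we may ignore it in expansions. Taylor's formula gives, uniformly on $\mathcal M$ and for every $N$,
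$$\mathbb E[\phi(X_1)\mid X_0=\cdot\,]=\phi+\sum_{j=0}^{N-1}h^{j+1}\mathcal A_j\phi+O(h^{N+1}),\tag{2.1}$$
where the $\mathcal A_j$ are differential operators on $\mathcal M$. The integrator is *consistent* if $\mathcal A_0=\mathcal L$.

**Theorem 2.1.** *A consistent integrator has order $p$ for the invariant measure if and only if*
$$\int\mathcal A_j\psi\,d\mu=0\qquad\text{for all }\psi\in C^\infty(\mathcal M)\text{ and }1\le j<p.$$

For ergodic integrators, sufficiency goes back to [1] and [13, Thm. 2.5]. Appendix A proves the equivalence by the Poisson equation argument of [16]. Any bounded symmetric noise with Gaussian moments up to order $2p$ gives the same operators $\mathcal A_0,\dots,\mathcal A_{p-1}$, hence the same criterion.

Our reference step is $X^H(\varepsilon)$, where
$$\ddot X^H=2f(X^H)+g(X^H)\lambda(t),\quad\zeta(X^H)=0,\quad X^H(0)=X_0,\quad\dot X^H(0)=\Pi(X_0)\xi.\tag{2.2}$$
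Let $\mathcal D$ be the Lie derivative along this Hamiltonian flow on $T\mathcal M$. The operators of (2.1) for this step are $\mathcal A_j^H\phi=\mathbb E[\mathcal D^{2j+2}\phi]/(2j+2)!$. If $X_0$ has law $\mu$, the initial condition follows the Gibbs measure of the energy $\frac12|\dot X|^2+2V$. The flow preserves this measure, so $\mathcal D$ is skew-adjoint for it. Moreover, $\mathcal D^2\phi=\nabla_{\mathcal M}^2\phi(\dot X,\dot X)+2f\cdot\nabla_{\mathcal M}\phi$. Therefore
$$\mathcal A_0^H=\mathcal L,\qquad\int\mathcal A_j^H\phi\,d\mu=0\quad\text{for all }j.\tag{2.3}$$

**Remark 2.2 (local test problems).** Write points as $(x,y)\in\mathbb R^m\times\mathbb R^q$. An $m$-sphere flattened near one point has a defining map $\zeta_0$ equal to $y$ near the origin. Let $\zeta^\tau$ be a smooth family of local constraints with $\zeta^0=y$. Adding a cut-off of $\zeta^\tau-y$ to $\zeta_0$ gives, for small $\tau$, a problem of type $(m,q)$ whose constraint equals $\zeta^\tau$ near the origin. Local potentials are extended by a cut-off as well.

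The $\mathcal A_j$ are local operators. We may therefore test the criterion on such families, with $\psi$ supported near the origin, and differentiate it in $\tau$.

## 3 Runge–Kutta integrators for constrained Langevin dynamics

### 3.1 The class of methods

The methods of [13], written for a vector constraint as in [13, Rem. 3.1], are
$$\begin{aligned}
Y_i&=X_n+h\sum_{j=1}^sa_{ij}f(Y_j)+\sigma\sqrt h\,d_i\xi_n+\Big(\sum_{j=1}^s\hat a_{ij}g(Y_j)\Big)\lambda_i,\qquad i=1,\dots,s,\\
\zeta(Y_i)&=0\ \text{ if }\delta_i=1,\qquad X_{n+1}=Y_s.
\end{aligned}\tag{3.1}$$
Here $\lambda_i\in\mathbb R^q$, $\delta_i=\sum_j\hat a_{ij}\in\{0,1\}$ and $\delta_s=1$. The $i$-th row of $\hat A=(\hat a_{ij})$ vanishes if $\delta_i=0$. We do not require $A=(a_{ij})$ or $\hat A$ to be triangular.

When $h=0$, the system has the solution $Y_i=X_n$, $\lambda_i=0$. Its Jacobian with respect to the stages and the multipliers of the projected stages is invertible there, because $g^Tg$ is. We always take the nearby solution given by the implicit function theorem, so Section 2 applies.

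Let $b^T$ and $\hat b^T$ be the last rows of $A$ and $\hat A$. Products and powers of vectors in $\mathbb R^s$ are taken componentwise. We set
$$c=A\mathbb 1,\qquad\bar\delta=\mathbb 1-\delta,\qquad e=\hat Ad,\qquad\bar e=\hat A(\bar\delta d),$$
$$\gamma=b^Td,\qquad\hat\gamma=\hat b^Td,\qquad\theta=\hat b^T(de),\qquad\kappa=\tfrac12-(1-\hat\gamma)^2.$$
The consistency conditions of [13] are
$$b^T\mathbb 1=d_s=1,\qquad\hat b^T(\bar\delta d)=0.\tag{3.2}$$
We check in Section 4.1 that they give $\mathcal A_0=\mathcal L$ for every $q$.

### 3.2 Order two conditions and the order barrier

**Theorem 3.1 (order two in any codimension).** *Let $m\ge2$ and $q\ge1$. A method (3.1) satisfying (3.2) has order two for the invariant measure on every problem of type $(m,q)$ if and only if*
$$\hat b^T(\bar\delta c)=\hat b^T(\bar\delta d^2)=\hat b^T(\bar\delta cd)=\hat b^T(\bar\delta d^3)=\hat b^T\big(\bar\delta A(\bar\delta d)\big)=0,\tag{3.3}$$
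$$\begin{gathered}
b^Tc=b^Td^2=2\gamma-\tfrac12,\qquad b^T(\bar\delta c)=b^T(\bar\delta d^2)=b^T(d\bar e)=0,\\
\hat b^Tc=\hat b^Td^2=2\hat\gamma-\tfrac12,\qquad\hat b^TA(\bar\delta d)=\tfrac12-(1-\gamma)(1-\hat\gamma),\\
\hat b^T(d\hat Ac)=\hat b^T(d\hat Ad^2)=2\theta-\kappa,\qquad\hat b^T(d^2e)=\theta+\tfrac12\hat\gamma^2,\\
\hat b^T\big(d\hat A(\bar\delta d^2)\big)=\hat b^T(d\bar e^2)=0,
\end{gathered}\tag{3.4}$$
$$\begin{gathered}
\hat b^T\big(c\bar e+d\bar e+d\hat A(\bar\delta c)\big)=\hat b^T(d^2\bar e+d\bar e)=\kappa,\\
\hat b^T\big(de^2+3d\hat A(d\bar e)\big)=\hat b^T\big(d\hat Ad^2+2d^2e\big)-2\hat\gamma\theta-\kappa,
\end{gathered}\tag{3.5}$$
*and, when $q\ge2$,*
$$\hat b^T(d\bar e)=\hat b^T\big(d\hat A(\bar\delta c)\big)=\hat b^T\big(d\hat A(d\bar e)\big)=0,\qquad\hat b^T(de^2)=\hat b^T(d\hat Ad^2).\tag{3.6}$$
*These conditions are also sufficient when $m=1$.*

The system of [13, Thm. 3.8] is equivalent to (3.3)–(3.5) together with the two equations $\gamma=\hat\gamma$ and $\hat b^Td^3=2\hat\gamma-\frac12$.

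If all stages are projected ($\delta=\mathbb 1$) and $q\ge2$, the conditions of Theorem 3.1 become
$$\begin{gathered}
\hat\gamma=\gamma,\qquad(1-\gamma)^2=\tfrac12,\qquad b^Tc=b^Td^2=\hat b^Tc=\hat b^Td^2=\gamma^2,\\
\hat b^T(d\hat Ac)=\hat b^T(d\hat Ad^2)=\hat b^T(de^2)=2\theta,\qquad\hat b^T(d^2e)=\gamma\theta=\theta+\tfrac12\gamma^2.
\end{gathered}\tag{3.7}$$

The coefficients in [13, App. C] give $\hat b^T(de^2)\approx0.0126$ and $\hat b^T(d\hat Ad^2)\approx-0.0429$. That method was designed for hypersurfaces. By (3.6), it has only order one on some problems of each type $(m,q)$ with $m,q\ge2$.

The same computation extends the weak order conditions of [13] to every codimension.

**Corollary 3.2.** *If (3.2) and the conditions of Theorem 3.1 hold with $\gamma=\hat\gamma=\frac12$ and $\theta=\frac18$, then $\mathcal A_1=\mathcal L^2/2$, so that the method has weak order two.*

It is suggested in [13, Rem. 3.1] that several independent noises may help to raise the order. We include this extension by allowing $d_i\in\mathbb R^\ell$ and replacing $d_i\xi_n$ in (3.1) by $d_i\cdot\xi_n=\sum_{k=1}^\ell d_i^{(k)}\xi_n^{(k)}$.

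**Theorem 3.3 (order barrier).** *Let $m\ge3$ and $q\ge1$. Consider a consistent method (3.1) with any number of stages and any number $\ell$ of noises. There is a problem of type $(m,q)$, with $V=0$, on which it does not have order three for the invariant measure.*

The counterexamples use a constraint whose gradient has nonconstant length along $\mathcal M$. The theorem makes no assertion about postprocessed methods, or about methods restricted to special constraints such as signed distance functions.

### 3.3 Examples of order two and of arbitrary order

The following method has coefficients in closed form, and all its projection directions are explicit. Set $\gamma=1-1/\sqrt2$ and $w=(1-\sqrt2)/4$, and define
$$\begin{aligned}
Y_2&=X_n+4hf(X_n)+2\sigma\sqrt h\,\xi_n+g(X_n)\lambda_2,\\
Y_3&=X_n+\gamma^2hf(X_n)+\gamma\sigma\sqrt h\,\xi_n+g(X_n)\lambda_3,\\
Y_4&=X_n+\gamma^2hf(X_n)+\gamma\sigma\sqrt h\,\xi_n+g(Y_2)\lambda_4,\\
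X_{n+1}&=X_n+hf(Y_3)+\sigma\sqrt h\,\xi_n+\big((1-w)g(Y_3)+wg(Y_4)\big)\lambda_5.
\end{aligned}\tag{3.8}$$
Each multiplier places the left-hand side on $\mathcal M$.

**Proposition 3.4.** *The method (3.8) has order two for the invariant measure on every problem, in every dimension and codimension.*

*Proof.* Regard $Y_1=X_n$ as a projected stage with $\hat a_{11}=1$. Then $\delta=\mathbb 1$, $d=(0,2,\gamma,\gamma,1)^T$ and $c=d^2$. The vectors $b$ and $\hat b$ are supported on stages with $d_i=\gamma$, which gives the first line of (3.7).

On stages 3 and 4, the vector $e$ equals $(0,2)$, while $\hat Ac$, $\hat Ad^2$ and $e^2$ all equal $(0,4)$. Hence $\theta=2w\gamma$, and the second line of (3.7) reduces to $2w\gamma^2=2w\gamma+\gamma^2/2$. This holds for our value of $w$. ∎

This method uses two evaluations of $f$. One explicit evaluation cannot satisfy (3.4): it gives $b^Tc=0$ and $b^Td^2=\gamma^2$, which would force both $\gamma=\frac14$ and $\gamma=0$. Note also that (3.8) has $\hat b^Td^3=\gamma^3\ne2\gamma-\frac12$, so it is not covered by [13, Thm. 3.8] even for $q=1$.

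In (3.1), one multiplier serves all the normal directions of a stage. To pass the barrier, we let a stage keep the constraint forces computed earlier. For $k=1,\dots,p$, set $Y_0^k=X_n$ and
$$\begin{aligned}
Y_1^k&=X_n+\frac h{k^2}f(X_n)+\frac{\sigma\sqrt h}k\,\xi_n+g(X_n)\lambda_0^k,\\
Y_{j+1}^k&=2Y_j^k-Y_{j-1}^k+\frac{2h}{k^2}f(Y_j^k)+g(Y_j^k)\lambda_j^k,\qquad1\le j<k,\\
X_{n+1}&=\sum_{k=1}^pw_kY_k^k+g(X_n)\lambda,\qquad w_k=\prod_{\substack{1\le l\le p\\ l\ne k}}\frac{k^2}{k^2-l^2}.
\end{aligned}\tag{3.9}$$
Again each multiplier places the left-hand side on $\mathcal M$. The construction combines two known ideas. The projected Euler scheme is one SHAKE/RATTLE step [18, 2] with a resampled velocity [14, Sect. 3.3], and symmetric integrators can be extrapolated in even powers of the stepsize [9].

**Theorem 3.5.** *For every $p\ge1$ and every problem, the method (3.9) is consistent and has order $p$ for the invariant measure. It uses one noise vector and $1+p(p-1)/2$ evaluations of $f$ per step.*

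*Proof.* The force is evaluated at $X_n$ and at the $Y_j^k$ with $1\le j<k\le p$, which gives the count. The implicit function theorem shows that the method is of the type considered in Section 2.

Let $\Psi_t$ be the RATTLE map for (2.2). It is a smooth consistent one-step method on $T\mathcal M$ with $\Psi_{-t}=\Psi_t^{-1}$, and its positions satisfy the SHAKE recursion [10, Sect. VII.1.4]. The normal part of $\xi_n$ is absorbed by $\lambda_0^k$. Hence $Y_k^k$ is the position after $k$ steps of size $\varepsilon/k$ from $(X_n,\Pi\xi_n)$.

By symmetry, the formal logarithm of the operator of composition with $\Psi_t$ is odd in $t$. Composition with $(\Psi_{\varepsilon/k})^k$ therefore has the Taylor series
$$\exp\big(\varepsilon\mathcal D+k^{-2}\varepsilon^3\mathcal D_3+k^{-4}\varepsilon^5\mathcal D_5+\cdots\big).$$
For $j\le2p$, the coefficient of $\varepsilon^j$ is a polynomial in $k^{-2}$ of degree less than $p$, with constant term $\mathcal D^j/j!$. The $w_k$ are the Lagrange weights for evaluating such a polynomial at $0$. Thus
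$$\sum_kw_kY_k^k=X^H(\varepsilon)+O(\varepsilon^{2p+1}).$$
Since $X^H(\varepsilon)\in\mathcal M$, the last projection is also $O(\varepsilon^{2p+1})$. It follows that $\mathcal A_j=\mathcal A_j^H$ for $j<p$, and we conclude by (2.3) and Theorem 2.1. ∎

## 4 Computation of the order two conditions

### 4.1 Expansion of the stages

Choose orthonormal coordinates $(x,y)\in\mathbb R^m\times\mathbb R^q$ centred at $X_0$, in which $\mathcal M$ is the graph $y=u(x)$ with $u(0)=0$ and $u'(0)=0$. Let $r=y-u(x)$ be the height above $\mathcal M$. We regard all functions as functions of $(x,r)$, and $\nabla$, $\Delta$ and primes refer to $x$. We split
$$\xi=(\omega,\nu),\qquad f=(F,P),\qquad g=\begin{pmatrix}-N\\R\end{pmatrix}.$$
Multiplying $\zeta$ by a constant invertible matrix does not change the method, so we assume $R(0,0)=I$.

The indices $\alpha,\beta$ run over $1,\dots,q$ and are summed when repeated. At the origin, we set
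$$S_\alpha=\nabla^2u_\alpha,\quad T_\alpha=\nabla^3u_\alpha,\quad H_\alpha=\Delta u_\alpha,\quad J=P-\tfrac12H,\quad\Gamma_{\alpha\beta}=\nabla R_{\alpha\beta}\in\mathbb R^m.$$
For $\lambda\in\mathbb R^q$, we write $S_\lambda=\lambda_\alpha S_\alpha$ and $T_\lambda=\lambda_\alpha T_\alpha$. The expressions $T_\lambda(x,x)$ and $T_\alpha:S_\alpha$ are vectors, obtained by contracting two indices. Finally, $\Gamma(x)$ is the matrix $(\Gamma_{\alpha\beta}\cdot x)$, and
$$\Gamma[r,\lambda]=r_\alpha\lambda_\beta\Gamma_{\alpha\beta},\qquad Q(r)=r_\alpha\partial_{r_\alpha}R,\qquad\Theta[r,\lambda]=r_\alpha\nabla\big(r\cdot\partial_{r_\alpha}R\,\lambda\big),$$
with all derivatives taken at the origin.

We have $\lambda\cdot\zeta=\int_0^1r\cdot R(x,tr)\lambda\,dt$ and $N\lambda=(R\lambda)_\alpha\nabla u_\alpha-\nabla(\lambda\cdot\zeta)$. Up to terms bilinear in $(x,r)$ and terms of order three, this gives
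$$N\lambda=S_\lambda x-\Gamma[r,\lambda]+\tfrac12T_\lambda(x,x)+S_{\Gamma(x)\lambda}x-\tfrac12\Theta[r,\lambda].\tag{4.1}$$

Let $(x_i,r_i)$ be the coordinates of $Y_i$. Eliminating $\lambda_i$ from (3.1) yields
$$\begin{aligned}
x_i&=\varepsilon d_i\omega+\varepsilon^2\sum_ja_{ij}F(x_j,r_j)+K_i\eta_i,\qquad r_i=\bar\delta_i\eta_i,\\
\eta_i&=\varepsilon d_i\nu+\varepsilon^2\sum_ja_{ij}P(x_j,r_j)-u(x_i).
\end{aligned}\tag{4.2}$$
Here $K_i=0$ if $\delta_i=0$. Otherwise $K_i=N_iR_i^{-1}$, where $N_i=\sum_j\hat a_{ij}N(x_j,r_j)$ and $R_i=\sum_j\hat a_{ij}R(x_j,r_j)$.

A superscript $[k]$ denotes the coefficient of $\varepsilon^k$. The words "even" and "odd" refer to the dependence on $\nu$. From (4.1) and (4.2),
$$x_i^{[1]}=d_i\omega,\qquad\eta_i^{[1]}=d_i\nu,\qquad K_i^{[1]}\lambda=e_iS_\lambda\omega-\bar e_i\Gamma[\nu,\lambda],$$
$$x_i^{[2]}=c_iF+d_ie_iS_\nu\omega-d_i\bar e_i\Gamma[\nu,\nu],\qquad\eta_i^{[2]}=c_iP-\tfrac12d_i^2u''(\omega,\omega).$$
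Under (3.2), we have $x_s^{[1]}=\omega$ and $x_s^{[2]}=F+\hat\gamma S_\nu\omega$. The metric of $\mathcal M$ in the chart $x$ is $I+O(|x|^2)$. Hence $\mathcal A_0=F\cdot\nabla+\frac12\Delta=\mathcal L$ at the origin, which proves consistency.

The symmetry of the Hessian of $V$ gives $\partial_{r_\alpha}F=\nabla P_\alpha$ at the origin, so
$$x_i^{[3]}=(Ad)_iF'\omega+(A(\bar\delta d))_i\,\nu_\alpha\nabla P_\alpha+K_i^{[1]}\eta_i^{[2]}+d_iK_i^{[2]}\nu,$$
where $K_i^{[2]}=N_i^{[2]}-K_i^{[1]}\big(e_i\Gamma(\omega)+\bar e_iQ(\nu)\big)$. The terms of $K_i^{[2]}$ that are bilinear in $(\omega,\nu)$ contribute only to the even part of $x_i^{[3]}$. The odd part is
$$\begin{aligned}
x_{i,\rm odd}^{[3]}={}&(A(\bar\delta d))_i\,\nu_\alpha\nabla P_\alpha-\bar e_i\Gamma[\nu,\eta_i^{[2]}]\\
&+d_i\Big\{(\hat Ac)_iS_\nu F-(\hat A(d\bar e))_iS_\nu\Gamma[\nu,\nu]-\sum_j\hat a_{ij}\bar\delta_j\Gamma[\eta_j^{[2]},\nu]+\tfrac12(\hat Ad^2)_iT_\nu(\omega,\omega)\\
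&\qquad+(\hat Ad^2-e^2)_iS_{\Gamma(\omega)\nu}\omega-\tfrac12(\hat A(\bar\delta d^2))_i\Theta[\nu,\nu]+\bar e_i^2\Gamma[\nu,Q(\nu)\nu]\Big\}.
\end{aligned}\tag{4.3}$$

### 4.2 Comparison with the Hamiltonian step

Put $v=\hat b^Td^2-\hat\gamma^2$. The table defines tangent vector fields $Z_k$ and numbers $z_k$. At each point of $\mathcal M$, the fields are evaluated in the coordinates of Section 4.1 centred at that point.

| $k$ | $Z_k$ | $z_k$ |
|---|---|---|
| 1 | $F'F$ | $b^Tc-2\gamma+\frac12$ |
| 2 | $\Delta F$ | $\frac12(b^Td^2-2\gamma+\frac12)$ |
| 3 | $P_\alpha\nabla P_\alpha$ | $b^T(\bar\delta c)$ |
| 4 | $\Delta_rF-H_\alpha\nabla P_\alpha$ | $\frac12b^T(\bar\delta d^2)$ |
| 5 | $F'\Gamma_{\alpha\alpha}$ | $-b^T(d\bar e)$ |
| 6 | $S_JF$ | $\hat b^Tc-2\hat\gamma+\frac12$ |
| 7 | $J_\alpha\nabla H_\alpha-T_\alpha:S_\alpha$ | $\frac12(v-\kappa)$ |
| 8 | $T_\alpha:S_\alpha$ | $\hat b^T(d^2e)-\theta-\frac12\hat\gamma^2$ |
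| 9 | $S_\alpha\nabla P_\alpha$ | $\hat b^TA(\bar\delta d)+(1-\gamma)(1-\hat\gamma)-\frac12$ |
| 10 | $S_\alpha\nabla H_\alpha$ | $\frac12(\hat b^T(d\hat Ad^2)-2\theta+\kappa)$ |
| 11 | $S_\alpha S_\alpha F$ | $\hat b^T(d\hat Ac)-2\theta+\kappa$ |
| 12 | $H_\alpha S_\beta\Gamma_{\alpha\beta}-\mathbb E\,S_\nu\Theta[\nu,\nu]$ | $\frac12\hat b^T(d\hat A(\bar\delta d^2))$ |
| 13 | $\mathbb E\,S_\nu\Gamma[\nu,Q(\nu)\nu]$ | $\hat b^T(d\bar e^2)$ |
| 14 | $S_J\Gamma_{\alpha\alpha}$ | $-\hat b^T(d\bar e)$ |
| 15 | $P_\beta S_\alpha\Gamma_{\alpha\beta}$ | $v-\hat b^T(c\bar e)$ |
| 16 | $P_\alpha S_\beta\Gamma_{\alpha\beta}$ | $-\hat b^T(d\hat A(\bar\delta c))$ |
| 17 | $H_\beta S_\alpha\Gamma_{\alpha\beta}$ | $\frac12(\hat b^T(d^2\bar e)-v)$ |
| 18 | $S_\alpha S_\alpha\Gamma_{\beta\beta}+Z_{19}+Z_{20}$ | $-\hat b^T(d\hat A(d\bar e))$ |
| 19 | $S_\alpha S_\beta\Gamma_{\alpha\beta}$ | $2\hat b^T(d^2e)-2\hat\gamma\theta-v$ |
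| 20 | $S_\beta S_\alpha\Gamma_{\alpha\beta}$ | $\hat b^T(d\hat Ad^2-de^2)$ |

**Proposition 4.1.** *Assume (3.2) and (3.3). Then*
$$\mathcal A_1\phi=\mathcal A_1^H\phi+\operatorname{div}_\mu(C\nabla_{\mathcal M}\phi)+Z\cdot\nabla_{\mathcal M}\phi,\qquad Z=\sum_{k=1}^{20}z_kZ_k,$$
*where $C$ is the symmetric tensor field*
$$C=(\gamma-\tfrac13)F'+(\hat\gamma-\tfrac13)S_J+(\theta+\tfrac12\hat\gamma^2-\hat\gamma+\tfrac13)S_\alpha S_\alpha.$$

*Proof.* **Step 1: the last projection.** For an unprojected stage, $x_j=\varepsilon d_j\omega+\varepsilon^2c_jF+O(\varepsilon^3)$. Also, $r_j^{[3]}$ equals $(Ad)_jP'\omega$ plus terms with coefficients $(A(\bar\delta d))_j$, $c_jd_j$ and $d_j^3$. Conditions (3.2) and (3.3) therefore give
$$\sum_j\hat b_j\big(g(x_j,r_j)-g(x_j,0)\big)=\varepsilon^3\,\hat b^T(\bar\delta Ad)\,(P'\omega)_\alpha\partial_{r_\alpha}g+O(\varepsilon^4).$$
The contribution of this difference to $x_s^{[4]}$ is odd, so it has mean zero. We may thus replace $g(x_j,r_j)$ by $g(x_j,0)$ in $K_s$, which becomes
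$$K_s\lambda=\sum_j\hat b_j\big(R(x_j,0)R_s^{-1}\lambda\big)_\alpha\nabla u_\alpha(x_j).$$
Here
$$R(x_j,0)R_s^{-1}=I+\varepsilon(d_j-\hat\gamma)\Gamma(\omega)+\varepsilon^2\big((d_je_j-\theta)\Gamma(S_\nu\omega)+\text{even terms}\big)+O(\varepsilon^3).$$
It follows that $K_s^{[1]}\lambda=\hat\gamma S_\lambda\omega$ and
$$K_s^{[2]}\lambda=S_\lambda\sum_j\hat b_jx_j^{[2]}+\tfrac12\hat b^Td^2\,T_\lambda(\omega,\omega)+vS_{\Gamma(\omega)\lambda}\omega,$$
$$\begin{aligned}K_{s,\rm odd}^{[3]}\lambda={}&S_\lambda\sum_j\hat b_jx_{j,\rm odd}^{[3]}+\hat b^T(d^2e)\,T_\lambda(\omega,S_\nu\omega)\\&+\big(\hat b^T(d^2e)-\hat\gamma\theta\big)\big(S_{\Gamma(\omega)\lambda}S_\nu\omega+S_{\Gamma(S_\nu\omega)\lambda}\omega\big).\end{aligned}$$
Write $\tilde J=\eta_s^{[2]}=P-\frac12u''(\omega,\omega)$, which has mean $J$. Then
$$x_{s,\rm even}^{[3]}=\gamma F'\omega+\hat\gamma S_{\tilde J}\omega+\theta S_\nu S_\nu\omega,\qquad\eta_{s,\rm even}^{[3]}=\gamma P'\omega-u''(\omega,F)-\tfrac16u'''(\omega,\omega,\omega).$$

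**Step 2: the mean of $x_s^{[4]}$.** By (4.2), $x_s^{[4]}$ is the sum of a force term and of $K_s^{[1]}\eta_s^{[3]}+K_s^{[2]}\tilde J+K_s^{[3]}\nu$. The force term has mean
$$b^Tc\,Z_1+\tfrac12b^Td^2\,Z_2+z_3Z_3+z_4Z_4+z_5Z_5.$$
For the others we use (4.3) and Wick's formula, in particular $\mathbb E[\tilde J_\alpha\,\omega\omega^T]=J_\alpha I-S_\alpha$. We find
$$\begin{aligned}
\mathbb E\,K_s^{[1]}\eta_s^{[3]}={}&\hat\gamma\big(\gamma Z_9-Z_{11}-\tfrac12Z_{10}\big),\\
\mathbb E\,K_s^{[2]}\tilde J={}&\hat b^Tc\,Z_6+z_{14}Z_{14}+\tfrac12\hat b^Td^2\,Z_7+v\big(Z_{15}-\tfrac12Z_{17}-Z_{19}\big),\\
\mathbb E\,K_s^{[3]}\nu={}&\hat b^TA(\bar\delta d)\,Z_9-\hat b^T(c\bar e)Z_{15}+\tfrac12\hat b^T(d^2\bar e)Z_{17}+\hat b^T(d\hat Ac)Z_{11}\\
&+\tfrac12\hat b^T(d\hat Ad^2)Z_{10}+\sum_{k\in\{12,13,16,18,20\}}z_kZ_k\\
&+\hat b^T(d^2e)Z_8+2\big(\hat b^T(d^2e)-\hat\gamma\theta\big)Z_{19}.
\end{aligned}$$

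**Step 3: the Hamiltonian step.** In the chart, (2.2) reads
$$\ddot x=2F(x,0)+\Big(2P_\alpha(x,0)-\frac{d^2}{dt^2}u_\alpha(x)\Big)\nabla u_\alpha(x).$$
Its solution $x_H$ has $x_H^{[1]}=\omega$, $x_H^{[2]}=F$, $x_H^{[3]}=\frac13(F'\omega+S_{\tilde J}\omega)$ and
$$12x_H^{[4]}=2F'F+F''(\omega,\omega)+2S_{\tilde J}F+T_{\tilde J}(\omega,\omega)+S_{2P'\omega-6u''(\omega,F)-u'''(\omega,\omega,\omega)}\,\omega.$$
Hence
$$12\,\mathbb Ex_H^{[4]}=2Z_1+Z_2+2Z_6+Z_7+2Z_9-6Z_{11}-3Z_{10}.$$

The two steps agree at order $\varepsilon$, and $x_s^{[2]}-x_H^{[2]}=\hat\gamma S_\nu\omega$ is odd. The third and fourth derivatives of $\phi$ therefore cancel in $\mathcal A_1\phi-\mathcal A_1^H\phi$. The coefficient of the Hessian is
$$\mathbb E\big[(x_s^{[3]}-x_H^{[3]})\omega^T\big]+\tfrac12\hat\gamma^2S_\alpha S_\alpha=C.$$
The Christoffel symbols vanish at the origin, so the announced identity holds with
$$Z=\mathbb Ex_s^{[4]}-\mathbb Ex_H^{[4]}-\operatorname{div}_{\mathcal M}C-2CF.\tag{4.4}$$

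**Step 4: the divergence of $C$.** Up to $O(|x|^2)$, the coordinate vectors of the chart and the gradients of the functions $y_\alpha-u_\alpha(x)$ form an orthonormal frame along $\mathcal M$. In this frame and to the same accuracy:

* the field $S_\alpha$ is $\nabla^2u_\alpha(x)$;
* the normal force is $P_\alpha-\nabla u_\alpha\cdot F$;
* the field $F'$ has entries $\partial_lF_k+\partial_ku_\alpha\,\partial_lP_\alpha$.

Differentiating at the origin gives
$$\operatorname{div}_{\mathcal M}F'=Z_2+Z_9,\qquad\operatorname{div}_{\mathcal M}(S_\alpha S_\alpha)=Z_8+Z_{10},$$
$$\operatorname{div}_{\mathcal M}S_J=Z_7+Z_8+Z_9-Z_{11}-\tfrac12Z_{10}.$$
Inserting these identities and the means of Steps 2 and 3 into (4.4) gives the coefficients of the table. ∎

### 4.3 Proof of Theorem 3.1 and Corollary 3.2

Under (3.3), it follows from Proposition 4.1, (2.3) and Theorem 2.1 that order two is equivalent to $\operatorname{div}_\mu Z=0$.

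The conditions (3.4) say that $z_1=\dots=z_{13}=0$. In particular they give $v=\kappa$, and (3.5) then reads
$$z_{14}+z_{15}+z_{16}=0,\qquad z_{17}-\tfrac12z_{14}=0,\qquad3z_{18}+z_{19}+z_{20}=0.\tag{4.5}$$
The conditions (3.6) say that $z_{14}=z_{16}=z_{18}=z_{20}=0$.

**Sufficiency.** For $q\ge2$, all the $z_k$ vanish. For $q=1$, we have $Z_{16}=Z_{15}$, $Z_{14}=Z_{15}-\frac12Z_{17}$, $Z_{20}=Z_{19}$ and $Z_{18}=3Z_{19}$, so (4.5) is enough. In both cases $Z=0$.

**Necessity of (3.3).** We apply Remark 2.2 to
$$\zeta_1=y_1+\tau e^{k\cdot x}(y_1+\chi y_1^3),\qquad\zeta_\alpha=y_\alpha\quad(\alpha>1),\qquad V=-F\cdot x-P_0y_1-\tfrac12P_1y_1^2,$$
with constants $k,F\in\mathbb R^m$ and $\chi,P_0,P_1\in\mathbb R$. Locally, $\mathcal M=\{y=0\}$ and $d\mu$ is proportional to $e^{2F\cdot x}dx$. Only the first normal coordinate matters, and we omit its index. Starting from $(x,0)$,
$$x_s=z-\tau\eta_s\sum_j\hat b_j(r_j+\chi r_j^3)e^{k\cdot x_j}k+O(\tau^2),\qquad z=x+\varepsilon\omega+hF.$$
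The right-hand side uses the values at $\tau=0$, namely $x_j=x+\varepsilon d_j\omega+hc_jF$, $r_j=\bar\delta_j\eta_j$ and
$$\eta_j=\varepsilon d_j\nu+\varepsilon^2c_jP_0+\varepsilon^3(A(\bar\delta d))_jP_1\nu+O(\varepsilon^4).$$

Change variables from $x$ to $z$ and average over $\omega$. The derivative at $\tau=0$ of $\int\mathbb E\phi(x_s)e^{2F\cdot x}dx$ is then the product of $-\int e^{(k+2F)\cdot z}\,k\cdot\nabla\phi\,dz$ and of
$$\sum_j\hat b_j\,\mathbb E\big[\eta_s(r_j+\chi r_j^3)\big]\exp\Big(\tfrac h2(1-d_j)^2|k|^2+h(1+c_j-2d_j)\,k\cdot F\Big).$$
If $k\cdot(k+2F)\ne0$, the first factor is nonzero for some $\phi$. The coefficient of $h^2$ in the second factor must then vanish. By (3.2), this coefficient is
$$\hat b^T\Big(\bar\delta\,\big[P_0^2c+P_1A(\bar\delta d)+3\chi d^3+\tfrac12|k|^2(d^3-2d^2)+(k\cdot F)(cd-2d^2)\big]\Big).$$
Varying the constants gives (3.3).

**Necessity of the other conditions.** We now know that $\operatorname{div}_\mu Z=0$ for every problem. Take locally $\zeta=y-\tau u(x)+\tau G(x,y)$ with $G(x,0)=0$, and $V=\tau V_1$. The functions of $x$
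$$u_\alpha,\quad R_{\alpha\beta}=\partial_{y_\alpha}G_\beta,\quad Q=\partial_y^2G,\quad\psi=-V_1,\quad P_\alpha=-\partial_{y_\alpha}V_1,\quad\chi=-\Delta_yV_1,$$
evaluated at $y=0$, can be prescribed independently.

At each point, the adapted axes and the normalisation of $\zeta$ differ from the fixed ones by $O(\tau)$. Hence every factor in the table equals $\tau$ times its flat expression in these functions, up to $O(\tau^2)$. In the flat expressions, $F=\nabla\psi$ and $\Delta_rF=\nabla\chi$.

The lowest power of $\tau$ in $Z_k$ is one for $k=2,4$, two for $k=1,3,5,7,8,9,10,12$, and three otherwise. We treat these groups in turn. Once the coefficients of the earlier groups vanish, the leading term of $\operatorname{div}_\mu Z$ is the Euclidean divergence of the leading terms of the current group. By scaling the prescribed functions separately, each multihomogeneous component of this divergence vanishes.

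* Each of $Z_1,\dots,Z_6,Z_{12},Z_{13}$ has a leading component whose multidegree occurs in no other field of its group. For $Z_6$ this component is $S_PF$. The same holds for $Z_{11}$ once $z_6=0$. These components have nonzero divergence when the functions with no index other than $1$ equal $e^{x_1}$ and the others vanish. The corresponding $z_k$ are therefore zero.
* The component bilinear in $(u_1,P_1)$ is $z_7\operatorname{div}(P_1\nabla H_1)+z_9\operatorname{div}(S_1\nabla P_1)$. A quadratic $u_1$ gives $z_9=0$, and then $z_7=0$.
* The component quadratic in $u_1$ is
$$z_8\big(|T_1|^2+S_1:\nabla^2H_1\big)+z_{10}\big(|\nabla H_1|^2+S_1:\nabla^2H_1\big).$$
Since $m\ge2$, we may take for $u_1$ a nonzero harmonic cubic. This gives $z_8=0$, and then $z_{10}=0$.

This proves (3.4), and it remains to treat $z_{14},\dots,z_{20}$.

If $q=1$, the three expressions in (4.5) multiply the divergences of $PS\nabla R$, $HS\nabla R$ and $S^2\nabla R$. Only the first contains $P$. A harmonic quadratic $u$ removes the second and keeps the third. So all three expressions vanish.

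If $q\ge2$, we keep only a few of the prescribed functions nonzero. The choices $(u_1,R_{22},P_1)$, $(u_1,R_{12},P_2)$ and $(u_2,R_{12},P_1)$ give $z_{14}=0$, $z_{15}=0$ and $z_{16}=0$. The choice $(u_1,R_{22})$ then gives $z_{18}=0$.

Finally, take $u_1=e^{k\cdot x}$, $u_2=e^{l\cdot x}$ and $R_{12}=e^{n\cdot x}$. With $K=k+l+n$, we obtain
$$z_{17}(K\cdot k)(k\cdot n)|l|^2+z_{19}(K\cdot k)(k\cdot l)(l\cdot n)+z_{20}(K\cdot l)(k\cdot l)(k\cdot n)=0.$$
For nonzero vectors, the choice $n=k\perp l$ gives $z_{17}=0$. The choice $k\perp n$, $l=k+n$ gives $z_{19}=0$, and then $k=l=n$ gives $z_{20}=0$. ∎

*Proof of Corollary 3.2.* Since $\mathcal D$ is skew-adjoint, $\mathcal A_1^H$ is symmetric in $L^2(\mu)$, and
$$24\int\phi\,\mathcal A_1^H\phi\,d\mu=\int\mathbb E(\mathcal D^2\phi)^2\,d\mu=\int\big(4(\mathcal L\phi)^2+2|\nabla_{\mathcal M}^2\phi|^2\big)\,d\mu.$$
The integrated Bochner formula states that
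$$\int|\nabla_{\mathcal M}^2\phi|^2d\mu=\int\big(4(\mathcal L\phi)^2-(\mathrm{Ric}+2\nabla_{\mathcal M}^2V)(\nabla_{\mathcal M}\phi,\nabla_{\mathcal M}\phi)\big)\,d\mu.$$
The Gauss equation gives $\mathrm{Ric}=S_H-S_\alpha S_\alpha$, and we have $\nabla_{\mathcal M}^2V=-F'-S_P$. Consequently,
$$\mathcal A_1^H\phi=\tfrac12\mathcal L^2\phi-\operatorname{div}_\mu(C_0\nabla_{\mathcal M}\phi),\qquad C_0=\tfrac16F'+\tfrac16S_J+\tfrac1{12}S_\alpha S_\alpha.$$
The assumptions give $Z=0$ and $C=C_0$ in Proposition 4.1. ∎

## 5 Proof of the order barrier

Suppose that a consistent method has order three on every problem of type $(m,q)$ with $V=0$. Consistency on a flat piece of manifold gives $|d_s|=1$. After an orthogonal transformation of the noises, we may assume $d_s=(1,0,\dots,0)\in\mathbb R^\ell$. We put
$$t_j=|d_j-d_s|^2.$$

It suffices to treat $m=3$ and $q=1$. Further tangential coordinates and further constraints $y_\alpha=0$ decouple from the calculation. We apply Remark 2.2 to
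$$\zeta(x,y)=e^{w(x)}\big(y-u(x)\big),\qquad u=\tau_1e^{kx_1}+\tau_2e^{kx_2},\qquad w=\tau_3e^{lx_3},$$
where $k,l\ne0$ and $x_1,x_2,x_3$ now denote the coordinates of $x$.

All identities below are identities of Taylor series in $\varepsilon$ and in the $\tau_i$, taken modulo $\tau_1^2$, $\tau_2^2$ and $\tau_3^2$. In particular $|\nabla u|^2=0$, so the surface measure is $dx$.

**Step 1: solution of the stage equations.** Start from $(x,u(x))$ and split each noise as $\xi^{(i)}=(\omega^{(i)},\nu^{(i)})$. Set
$$z=x+\varepsilon\omega^{(1)},\qquad z^j=x+\varepsilon d_j\cdot\omega=z+\varepsilon(d_j-d_s)\cdot\omega.$$
For $i\le3$, the $i$-th component of $g=e^w(-\nabla u+(y-u)\nabla w,\,1)$ is a multiple of $\tau_i$. The $i$-th coordinate of $Y_j$ therefore differs from that of $z^j$ by a multiple of $\tau_i$.

Now $u$ and $w$ depend on the $i$-th coordinate only through a term containing $\tau_i$. Thus $u$, $w$ and their derivatives take the same values at $Y_j$ as at $z^j$. In particular, the height of $Y_j$ is
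$$r_j=\bar\delta_j\big(u(x)+\varepsilon d_j\cdot\nu-u(z^j)\big).$$
Solving for the last multiplier shows that the horizontal part of $X_1$ is $z+D$, where
$$D=\eta\sum_j\pi_j\big(\nabla u(z^j)-r_j\nabla w(z^j)\big),\qquad\eta=u(x)+\varepsilon\nu^{(1)}-u(z),\qquad\pi_j=\frac{\hat b_je^{w(z^j)}}{\sum_i\hat b_ie^{w(z^i)}}.$$

**Step 2: the density after one step.** Fix the noise and regard $D$ as a function of $z$. Each $D_i$ is a multiple of $\tau_i$, so
$$\phi(z+D)=\sum_{I\subset\{1,2,3\}}\Big(\prod_{i\in I}D_i\Big)\partial_I\phi(z).$$
We integrate by parts. A derivative $\partial_i$ falling on $D_j$ with $j\ne i$ produces a factor $\tau_i$, whose product with $D_i$ is zero. Hence
$$\int\phi(z+D)\,dz=\int\phi\prod_{i=1}^3(1-\partial_iD_i)\,dz=\int\phi\,e^{-\operatorname{div}D}\,dz.$$
For the same reason, the derivatives of $\eta$, $\pi_j$ and $r_j$ do not contribute to $\partial_iD_i$, and
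$$\operatorname{div}D=\eta\sum_j\pi_j\big(\Delta u(z^j)-r_j\Delta w(z^j)\big).$$
By Theorem 2.1, the density $\rho=\mathbb E\,e^{-\operatorname{div}D}$ satisfies $\rho=1+O(h^4)$ near the origin.

**Step 3: averaging at $z=0$.** In this section, we write $\alpha=hk^2/2$, $\beta=hl^2/2$ and $\tau=\tau_1+\tau_2$. Each monomial of $e^{-\operatorname{div}D}$ contains at most one exponential in each of the three coordinates, and the three coordinates of the noises are independent. Averaging over $\omega$ therefore amounts to the substitutions
$$u(z^j)\to\tau e^{\alpha t_j},\qquad u(x)\to\tau e^\alpha,\qquad u(z)\to\tau,\qquad w(z^j)\to\tau_3e^{\beta t_j},$$
with $\Delta u=2\alpha u/h$ and $\Delta w=2\beta w/h$. They turn $\operatorname{div}D$ into
$$\frac2h\big(\alpha\tau E+\varepsilon\nu^{(1)}\big)\big(\alpha\tau K-\varepsilon\chi\cdot\nu\big),$$
where $E=(e^\alpha-1)/\alpha$, $\chi=\tau_3\beta\sum_j\hat b_j\bar\delta_je^{\beta t_j}d_j\in\mathbb R^\ell$, and
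$$K=\sum_j\hat b_j\Big[e^{\alpha t_j}+\tau_3e^{\alpha t_j}\Big(e^{\beta t_j}-\sum_i\hat b_ie^{\beta t_i}\Big)-\tau_3\beta\,\bar\delta_je^{\beta t_j}\,\frac{e^\alpha-e^{\alpha t_j}}\alpha\Big].$$

Since $\tau_3^2=0$, the exponential is affine in $\chi$. The remaining Gaussian integral equals
$$\rho(0)=\exp\Big(\frac{2\alpha^2\tau^2}hK(K-E)\Big)\Big[1+2\chi^{(1)}\Big(1+\frac{2\alpha^2\tau^2}hK(2K-E)\Big)\Big].$$
Setting $\tau_1=\tau_2=0$ gives $\chi^{(1)}=O(h^4)$. The exponential factor must then be $1+O(h^4)$. We have $\tau^2=2\tau_1\tau_2$, $\alpha^2/h=hk^4/4$ and $K=1+O(h)$. It follows that
$$K-E=O(h^3).$$

**Step 4: the contradiction.** Expanding in $\alpha$ and $\beta$ gives
$$\begin{aligned}
K-E={}&\alpha\big(\hat b^Tt-\tfrac12\big)+\tfrac12\alpha^2\big(\hat b^Tt^2-\tfrac13\big)-\tau_3\beta\,\hat b^T\big(\bar\delta(\mathbb 1-t)\big)-\tau_3\beta^2\,\hat b^T\big(\bar\delta(t-t^2)\big)\\
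&+\tau_3\alpha\beta\Big(\hat b^Tt^2-(\hat b^Tt)^2-\tfrac12\hat b^T\big(\bar\delta(\mathbb 1-t^2)\big)\Big)+O(h^3).
\end{aligned}$$
Since $k$ and $l$ are arbitrary, all five coefficients vanish. The first two give $\hat b^Tt=\frac12$ and $\hat b^Tt^2=\frac13$. The sum of the next two gives $\hat b^T(\bar\delta(\mathbb 1-t^2))=0$. The last coefficient is then $\frac13-\frac14=\frac1{12}\ne0$. This contradiction proves Theorem 3.3. ∎

## Appendix A Proof of Theorem 2.1

Write $\mu(\phi)=\int\phi\,d\mu$ and $\mu_N(\phi)=N^{-1}\sum_{n<N}\phi(X_n)$. The operator $\mathcal L$ is elliptic and self-adjoint in $L^2(\mu)$, and $\mathcal M$ is compact and connected. Hence $\mathcal L\psi=\phi-\mu(\phi)$ has a smooth solution $\psi$. Every smooth $\psi$ arises in this way.

The variables $\psi(X_{n+1})-\mathbb E[\psi(X_{n+1})\mid X_n]$ are bounded martingale differences, so their averages tend to zero almost surely. The averages of $\psi(X_{n+1})-\psi(X_n)$ tend to zero as well. Using (2.1) and dividing by $h$, we obtain, for each $p\ge0$ and almost surely,
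$$\limsup_{N\to\infty}\Big|\mu_N(\phi)-\mu(\phi)+\sum_{j=1}^ph^j\mu_N(\mathcal A_j\psi)\Big|\le Ch^{p+1}.\tag{A.1}$$
The case $p=0$ shows that every consistent integrator has order one.

Suppose that the integrator has order $p$ and that $\mu(\mathcal A_j\,\cdot)=0$ for $1\le j<p$. Applying the order $p$ estimate to the functions $\mathcal A_j\psi$ in (A.1) gives
$$\mathrm{err}(\phi,h)=h^p|\mu(\mathcal A_p\psi)|+O(h^{p+1})\quad\text{almost surely.}$$
Thus the integrator has order $p+1$ exactly when $\mu(\mathcal A_p\psi)=0$ for all $\psi$. The theorem follows by induction. ∎

## References

1. A. Abdulle, G. Vilmart, K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.* 52, 2014.
2. H. C. Andersen. Rattle: a "velocity" version of the Shake algorithm for molecular dynamics calculations. *J. Comput. Phys.* 52, 1983.
3. K. Bharath, A. Lewis, A. Sharma, M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. *J. Mach. Learn. Res.* 26, 2025.
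4. E. Bronasco. Exotic B-series and S-series: algebraic structures and order conditions for invariant measure sampling. arXiv:2209.11046.
5. E. Bronasco, A. Busnot Laurent. Hopf algebra structures for the backward error analysis of ergodic stochastic differential equations. *Numer. Math.*, 2026. arXiv:2407.07451.
6. E. Bronasco, A. Busnot Laurent, B. Huguet. High order integration of stochastic dynamics on Riemannian manifolds with frozen flow methods. arXiv:2503.21855.
7. A. Busnot Laurent, S. Macé. Post-processed frozen-flow methods for the long time sampling of ergodic dynamics on Riemannian manifolds. arXiv:2606.06150.
8. S. Duane, A. D. Kennedy, B. J. Pendleton, D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B* 195, 1987.
9. W. B. Gragg. On extrapolation algorithms for ordinary initial value problems. *SIAM J. Numer. Anal.* 2, 1965.
10. E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*, 2nd ed. Springer, 2006.
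11. A. Laurent. A uniformly accurate scheme for the numerical integration of penalized Langevin dynamics. *SIAM J. Sci. Comput.* 44, 2022. arXiv:2110.03222.
12. A. Laurent, G. Vilmart. Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Math. Comp.* 89, 2020.
13. A. Laurent, G. Vilmart. Order conditions for sampling the invariant measure of ergodic stochastic differential equations on manifolds. *Found. Comput. Math.* 22, 2022. arXiv:2006.09743.
14. T. Lelièvre, M. Rousset, G. Stoltz. Langevin dynamics with constraints and computation of free energy differences. *Math. Comp.* 81, 2012.
15. T. Lelièvre, M. Rousset, G. Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. *Numer. Math.* 143, 2019.
16. J. C. Mattingly, A. M. Stuart, M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.
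17. G. N. Milstein, M. V. Tretyakov. *Stochastic Numerics for Mathematical Physics*. Springer, 2004.
18. J.-P. Ryckaert, G. Ciccotti, H. J. C. Berendsen. Numerical integration of the Cartesian equations of motion of a system with constraints: molecular dynamics of n-alkanes. *J. Comput. Phys.* 23, 1977.
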